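# The price of holomorphy in fully complex extreme learning machine equalizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang et al. [Incremental extreme learning machine with fully complex hidden nodes, Neurocomputing 71 (2008) 576–583] used the incremental extreme learning machine (I-ELM) as a channel equalizer and compared it by simulation with the Bayesian equalizer. This paper asks how much signal-to-noise ratio (SNR) is lost when the hidden nodes are holomorphic, even with unlimited nodes and training data. For every finite set of channel states in Gaussian noise, we determine the high-SNR exponent of the mean square error. It is the mountain pass height of the plurisubharmonic envelope of the squared distance to the states, and the loss is always at least 3.01 dB. For 4-QAM, both the mean square error and the symbol error rate have exactly $1-8\mathcal G/\pi^2$ times the Bayesian exponent, where $\mathcal G$ is Catalan's constant. This is a loss of 5.89 dB. We also solve all PSK constellations, and show that the loss for square $N$-QAM grows like $8.33\,N^{1/3}$ dB.

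*Keywords:* Complex activation function; I-ELM; Channel equalization; Error exponent; Plurisubharmonic envelope

## 1. Introduction

Fully complex neural networks apply an analytic activation function directly to a complex signal, and channel equalization is one of their standard applications. Several lines of work bear on how good such an equalizer can be.

(1) Chen et al. [3] realized the optimal Bayesian equalizer as a radial basis function network. Its hidden nodes are not holomorphic.

(2) Kim and Adali [8] proposed elementary transcendental activations, including the entire functions $\sin$ and $\sinh$. Li et al. [9] and Huang et al. [7] built fully complex equalizers with random hidden nodes, called C-ELM and I-ELM, and assessed them by simulation.

(3) Arena et al. [1] observed that holomorphic activations are not universal. Voigtlaender [15] characterized the universal activations and pointed out errors in the approximation claims of [7,8]. We do not use those claims.

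(4) Picinbono and Chevalier [11] computed what a *linear* estimator loses by not using the conjugate of its input.

These works do not give the cost of holomorphy for a nonlinear equalizer. Non-universality alone says little, because at high SNR the data concentrate near finitely many points. Polynomials can match the wanted symbols at these points to any order, so the optimal holomorphic error decays faster than every power of the noise variance. The comparison has to be made on the exponential scale.

In this paper, we find the exact exponent of the mean square error (MSE) and show that it is at most half the Bayesian one. The exponent of the symbol error rate is also always strictly smaller than the Bayesian one. For the standard constellations without intersymbol interference we obtain the following values, valid for both criteria.

| Constellation | Ratio to the Bayesian exponent | SNR loss |
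|---|---|---|
| BPSK | $1/2$ | 3.01 dB |
| 4-QAM | $1-8\mathcal G/\pi^2\approx0.2575$ | 5.89 dB |
| 8-PSK | $\approx0.2032$ | 6.92 dB |
| $N$-PSK, $N\to\infty$ | $1/6$ | 7.78 dB |
| Square $N$-QAM, $N\to\infty$ | $\exp\{-(1+o(1))(9\pi N/4)^{1/3}\}$ | $\approx 8.33\,N^{1/3}$ dB |

To our knowledge these results are new, but the tools have precedents. Plurisubharmonic envelopes govern weighted Bergman kernels (Berman [2]). Mountain passes of the weight itself govern real Poincaré constants (see [10]). Exponentially small singular values of weighted $\bar\partial$-operators are studied in [14]. Section 4 uses harmonic extensions of step functions [13] and the screening effect of many small discs [4].

## 2. Preliminaries

### 2.1. Review of the I-ELM equalizer

Let $X=\{x_1,\dots,x_N\}\subset\mathbf C^m$ be a set of distinct channel states. State $x_j$ has probability $p_j>0$ and carries the wanted symbol $t_j\in\mathbf C$. The symbols are not all equal. The equalizer observes the state plus circular Gaussian noise of variance $v$ per coordinate, so its input has density
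$$\rho_v(z)=(\pi v)^{-m}\sum_j p_je^{-|z-x_j|^2/v}.$$
The MSE of an equalizer $F$ is $R_v(F)=\mathbb E|F(z)-t|^2$. The decision is the symbol nearest to $F(z)$, and $P_v(F)$ is the probability that it is wrong.

Let $\sigma$ be entire, not a polynomial, and satisfy $|\sigma(w)|\le Ce^{C|w|}$. Fix $q\ge1$ and take hidden nodes
$$g_n(z)=\prod_{l=1}^q\sigma(a_{nl}\cdot z+b_n).$$
The parameter vectors of the nodes are independent and have a common density. With unlimited training data, I-ELM works in $L^2(\rho_v)$ with target $f(z)=\mathbb E[t\mid z]$:
$$f_0=0,\qquad f_n=f_{n-1}+\frac{\langle f-f_{n-1},g_n\rangle}{\|g_n\|^2}\,g_n .$$
C-ELM instead projects $f$ onto the span of $g_1,\dots,g_n$.

Let $\mathcal H_v$ be the closed subspace of entire functions in $L^2(\rho_v)$, and let $F_v$ be the projection of $f$ onto it. Since $R_v(F)=R_v(f)+\|F-f\|^2$, the function $F_v$ minimizes the MSE among entire functions.

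### 2.2. Symbols and definitions

A quantity $Q_v$ has *exponent* $c$ if $-v\log Q_v\to c$ as $v\to0$. Let $d$ be the least distance between states with different symbols. The MSE of $f$ and the error probability of the Bayesian decision both have the classical exponent
$$E_B=d^2/4 .$$
An exponent $c$ therefore means an SNR loss of $10\log_{10}(E_B/c)$ dB.

We abbreviate plurisubharmonic to psh; for $m=1$ this means subharmonic. Gradients of real functions on $\mathbf C$ are written as complex numbers.

**Definition 2.1.** Put
$$\varphi(z)=\min_j|z-x_j|^2,\qquad \psi=\sup\{u: u\text{ psh on }\mathbf C^m,\ u\le\varphi\},\qquad U=\{\psi<\varphi\}.$$
A *crossing* is a polygonal path joining two states with different symbols. The *pass height* is
$$E=\inf_{\text{crossings }\gamma}\ \max_\gamma\psi. \tag{1}$$

With $\varphi$ in place of $\psi$, formula (1) gives $E_B$.

### 2.3. Necessary lemmas

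**Lemma 2.1** (Hörmander [5, Theorem 4.4.2]). *Let $\Phi$ be psh on $\mathbf C^m$, and let $\alpha$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\Phi}<\infty$. Then $\bar\partial y=\alpha$ has a solution with*
$$\int|y|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|\alpha|^2e^{-\Phi}.$$

**Lemma 2.2** (see [6, Theorem 4.1.9]). *Let $u_k$ be psh on a domain and locally uniformly bounded above. Either $u_k\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a psh function $u$. Along that subsequence, $\limsup\max_Yu_k\le\max_Yu$ for every compact $Y$.*

We also use the extended maximum principle [12, Theorem 3.6.9]. On a plane domain whose complement has interior, a subharmonic function is nonpositive if it is bounded above and has nonpositive upper limit at every finite boundary point.

The next lemma identifies the limit of the learning algorithm by a routine argument.

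**Lemma 2.3.** *For each $v>0$, both I-ELM and C-ELM converge to $F_v$ in $L^2(\rho_v)$ with probability one.*

**Proof.** We first show that polynomials are dense in $\mathcal H_v$. For fixed $v$, the weight $\rho_v$ is comparable to $e^{-\varphi/v}$. Also $\varphi(z/r)\ge\varphi(z)-C$ uniformly for $1/2\le r<1$. Hence the dilates $F(rz)$ of $F\in\mathcal H_v$ are bounded in $\mathcal H_v$ and converge weakly to $F$ as $r\to1$. Each dilate is square integrable for the radial weight $e^{-r|z|^2/v}$. Its Taylor series converges for that weight, and hence in $\mathcal H_v$. This proves density.

Let $\Pi_n$ be the projection onto $g_n$, and let $T=\mathbb E\Pi_n$ on $\mathcal H_v$. Suppose $Te=0$. Then $\langle g,e\rangle$, an entire function of the node parameters, vanishes on a set of positive measure and so vanishes identically. Differentiating in $a_1$ at $a_1=\dots=a_q=0$ gives
$$\sigma(b)^{q-1}\sigma^{(|\nu|)}(b)\langle z^\nu,e\rangle=0$$
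for all $b$ and all multi-indices $\nu$. Thus $e=0$. Since $0\le T\le I$, it follows that $(I-T)^n\to0$ strongly.

The residual $r_n=F_v-f_n$ satisfies $r_n=(I-\Pi_n)r_{n-1}=(I-T)r_{n-1}+\xi_n$. The $\xi_n$ are martingale differences with $\mathbb E\|\xi_n\|^2\le\mathbb E\|r_{n-1}\|^2-\mathbb E\|r_n\|^2$. By dominated convergence,
$$\mathbb E\|r_n\|^2=\|(I-T)^nr_0\|^2+\sum_{k\le n}\mathbb E\|(I-T)^{n-k}\xi_k\|^2\to0 .$$
As $\|r_n\|$ decreases, it tends to zero almost surely. The residual of C-ELM is no larger. □

When $F_v$ is not constant, its decision boundaries are null sets, so also $P_v(f_n)\to P_v(F_v)$.

**Lemma 2.4.** *The function $\psi$ is psh, continuous, positive off $X$, and tends to infinity at infinity. If $m=1$, then $\psi$ is $C^1$, it is harmonic on $U$, and $\nabla\psi\neq0$ off $U\cup X$. If moreover the states are not collinear, then $U$ is connected.*

**Proof.** The upper regularization of $\psi$ is a psh minorant of $\varphi$, so it equals $\psi$. Growth and positivity follow from the psh minorants $(|z|-\max|x_j|)_+^2$ and $\varepsilon\log(1+\prod_j|z-x_j|^2)$, with $\varepsilon$ small.

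We now use a translation argument, as in [2]. Since $\varphi-|z|^2$ is concave, $\frac12(\psi(z+h)+\psi(z-h))-|h|^2$ is a psh minorant of $\varphi$ for every $h$. It is therefore at most $\psi$. Hence the locally bounded function $\psi-|z|^2$ is concave, and so continuous. It has at most linear growth, so it is globally Lipschitz.

Let $m=1$. All second directional derivatives of $\psi$ are at most 2, and $\Delta\psi\ge0$. They are therefore bounded, and $\psi\in C^1$. Poisson modification on small discs shows that $\psi$ is harmonic on $U$.

If $\psi(z)=\varphi(z)=|z-x_j|^2$, then $\nabla\psi(z)=2(z-x_j)$. In particular the nearest state is unique, so all Voronoi edges lie in $U$.

Suppose a component $V$ of $U$ meets no edge. Then it lies in the cell of one state $x_j$. The gradient of $\psi-|z-x_j|^2$ is bounded and harmonic on $V$ and vanishes on $\partial V$. Hence it vanishes on $V$, giving $\psi=\varphi$ there, a contradiction. For non-collinear states the Voronoi edges form a connected set, so $U$ is connected. □

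## 3. Error exponents of holomorphic equalizers

### 3.1. Mean square error

An accurate equalizer must change its value along every crossing. The next lemma turns this into a constraint on a psh function.

**Lemma 3.1.** *Let $\Omega$ be $\mathbf C^m$ or an open ball containing $X$, and let $c>0$. Suppose the equalizers $G_v$ are holomorphic in $\Omega$ and $R_v(G_v)\le e^{-(c+o(1))/v}$ along a sequence $v\to0$. Then a subsequence of $u_v=v\log|\nabla G_v|^2$ converges in $L^1_{\rm loc}(\Omega)$ to a psh function $u$ with*
$$u\le\varphi-c,\qquad \max_\gamma u\ge0\quad\text{for every crossing }\gamma\subset\Omega. \tag{2}$$

**Proof.** Let $z$ range over a compact subset of $\Omega$, and let $x_j$ be a nearest state. On the ball $|w-z|<v$ we have $|w-x_j|^2\le\varphi(z)+O(v)$. Cauchy's estimates on this ball give
$$|G_v(z)-t_j|^2+|\nabla G_v(z)|^2\le Cv^{-m-2}R_v(G_v)\,e^{\varphi(z)/v}. \tag{3}$$
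Thus $u_v\le\varphi-c+o(1)$ locally uniformly, and $G_v(x_j)\to t_j$. On a fixed crossing $\gamma$, the maximum of $|\nabla G_v|$ is therefore bounded away from zero, so $\max_\gamma u_v\ge-o(1)$. Now apply Lemma 2.2. □

**Theorem 3.1.** *For every set of channel states, in every dimension $m$,*
$$\lim_{v\to0}-v\log R_v(F_v)=E,\qquad 0<E\le E_B/2 .$$

**Proof.** *Bounds on $E$.* Every crossing meets a small sphere about its first state, so $E>0$ by Lemma 2.4.

Take states $x_i,x_j$ at distance $d$ with different symbols, and consider the complex line
$$z(\zeta)=\tfrac12(x_i+x_j)+\tfrac12\zeta(x_j-x_i). \tag{4}$$
On this line $\psi\le E_B\min_\pm|\zeta\pm1|^2$. The subharmonic function $\psi-E_B(\frac12-\operatorname{Re}\zeta^2)$ is therefore bounded above on the strip $|\operatorname{Re}\zeta|<\frac12$ and nonpositive on its boundary. Hence $\psi\le E_B/2$ on $[-\frac12,\frac12]$. On the rest of $[-1,1]$ we have $\psi\le E_B/4$. Thus $E\le E_B/2$.

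*The exponent is at most $E$.* Otherwise Lemma 3.1 applies with some $c>E$. Then $u+c$ is a psh minorant of $\varphi$, so $u+c\le\psi$. By (2), $\max_\gamma\psi\ge c$ for every crossing, contradicting (1).

*The exponent is at least $E$.* Fix $0<c<E$ and $0<\eta<1$. No component of the open set $\{\psi<E\}$ contains two states with different symbols. So there is a locally constant function $\tau$ on this set with $\tau(x_j)=t_j$.

Choose a smooth $\chi$, compactly supported in $\{\psi<E\}$ and equal to 1 near the compact set $\{\psi\le c\}$. Put $G=\chi\tau$. Then $G$ is bounded and equals $t_j$ on the ball $|z-x_j|^2\le c$. A Gaussian tail bound gives $R_v(G)\le Ce^{-(1-\eta)c/v}$.

Apply Lemma 2.1 with $\alpha=\bar\partial G$ and $\Phi=(1-\eta)\psi/v$. For $v\le1$,
$$\rho_v\le(\pi v)^{-m}e^{-\Phi}e^{-\eta\varphi}\le Cv^{-m}e^{-\Phi}(1+|z|^2)^{-2}.$$
Since $\alpha$ is supported in $\{\psi\ge c\}$, the solution satisfies $\|y\|^2\le Cv^{-m}e^{-(1-\eta)c/v}$. The function $G-y$ is entire, so
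$$R_v(F_v)\le2R_v(G)+2\|y\|^2\le Cv^{-m}e^{-(1-\eta)c/v}.$$
Letting $c\to E$ and $\eta\to0$ completes the proof. □

The obstruction does not require holomorphy on the whole space.

**Theorem 3.2.** *For every $\eta>0$ there is a radius $r$ such that all equalizers $G_v$ holomorphic in $|z|<r$ satisfy $\limsup_{v\to0}-v\log R_v(G_v)\le E+\eta$.*

**Proof.** Let $\psi_r$ be the largest psh minorant of $\varphi$ on $|z|<r$. As $r\to\infty$, these functions decrease to a psh minorant of $\varphi$ that is at least $\psi$, and hence equals $\psi$. Choose a crossing $\gamma$ with $\max_\gamma\psi<E+\eta$. The compact sets $\gamma\cap\{\psi_r\ge E+\eta\}$ decrease to the empty set, so one of them is empty. For that $r$, Lemma 3.1 excludes $c=E+\eta$. □

**Remark 1.** The principal branches of arcsin, arccos and arcsinh are holomorphic in the unit disc. Theorem 3.2 therefore covers them whenever $r|a_{nl}|+|b_n|\le1$. It does not cover weights large enough to move the branch cuts through the data, as in the experiment of [7]. With unrestricted weights these activations are universal [15].

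### 3.2. Symbol error rate

A large MSE could come from rare large outputs that cause few wrong decisions. The next lemma shows that, near the states, large values of a holomorphic function do cause wrong decisions.

**Lemma 3.2.** *In Lemma 3.1, let $\Omega=\mathbf C^m$ and suppose also that $P_v(G_v)\le e^{-(S+o(1))/v}$. Then $u\le0$ on $\{\varphi<S\}$.*

**Proof.** Fix a state $x_j$, a symbol $t\ne t_j$, and radii $r<r'<\sqrt S$. The function $h=|G_v-t|^2-|G_v-t_j|^2$ is the real part of a non-constant affine function of $G_v$. It is therefore harmonic, and $h(x_j)=O(1)$.

If the state is $x_j$ and $h(z)<0$, the decision is wrong. So for some $\delta>0$ and all small $v$, the set $\{h<0,\ |z-x_j|<r'\}$ has volume at most $e^{-\delta/v}$.

Let $I(a)$ be the maximum of $|h|$ on $|z-x_j|\le a$. For $r\le a<a'\le r'$, the mean value property and the identity $|h|=h+2h^-$ give
$$I(a)\le C\int_{|z-x_j|<a'}|h|\le C'\bigl(1+e^{-\delta/v}I(a')\bigr),$$
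with constants depending on $a'-a$ but not on $v$. By (3), $I(r')\le e^{C_0/v}$ for some $C_0$. Iterating over a fixed number $k>C_0/\delta$ of equal steps gives $I(r)=O(1)$. Hence $\nabla h$, and with it $\nabla G_v$, is bounded on compact subsets of $|z-x_j|<r$, uniformly in $v$. Thus $u\le0$ there. □

Let $S_-$ and $S_+$ be the lower and upper limits of $-v\log P_v(F_v)$ as $v\to0$.

**Theorem 3.3.** (a) *In every dimension, $E\le S_-\le S_+<E_B$. More generally, no family of entire equalizers with exponentially small MSE attains the Bayesian symbol error exponent, even along a sequence.*

(b) *If $m=1$ and $U$ is connected, then*
$$S_+\le\inf\{\varphi(z):E<\psi(z)<\varphi(z)\}. \tag{5}$$

**Proof.** (a) Chebyshev's inequality gives $P_v\le CR_v$, so $S_-\ge E$.

Suppose Lemma 3.2 applies with $S=E_B$ and some $c>0$. Restrict $u$ to the line (4). Then $u\le0$ on the tangent discs $|\zeta\pm1|<1$, and $u\le-c/2$ near their centres. Comparison on annuli gives $u\le c_1\log|\zeta\pm1|$ on the rest of the discs, with $c_1>0$. So $u<0$ on both discs, and (2) applied to $[-1,1]$ forces $u(0)\ge0$.

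On a small circle $|\zeta|=r$, we have $u\le-c_1r/2$ on the half where $|\operatorname{Re}\zeta|\ge|\operatorname{Im}\zeta|$. Only a fraction $O(r)$ of the circle lies outside the discs. The submean inequality gives
$$0\le u(0)\le-c_1r/4+Cr\max_{|\zeta|=r}u^+ .$$
Letting $r\to0$ shows that $u(0)=0$. By upper semicontinuity the maximum then tends to zero. The right side is thus negative for small $r$, a contradiction.

(b) Suppose (5) fails. By Lemmas 3.1 and 3.2 with $c=E$, there is a subharmonic $u\le\psi-E$ that satisfies (2) and is nonpositive at some point of $U$ where $\psi>E$. Since $u-\psi$ is subharmonic on the connected set $U$, the strong maximum principle gives $u<\psi-E$ throughout $U$.

Let $Y=\{\psi\le E\}$ and let $O$ be the open set $\{u<0\}$. We assign a component of $O$ to each $z\in Y$.

- If $z\in O$, take the component containing $z$.
- Otherwise $\psi(z)=E$ and $z\notin U$, so $\nabla\psi(z)\ne0$. In a suitable small neighbourhood of $z$, the set $\{\psi<E\}$ is connected and dense in $Y$. It lies in $O$, and we take the component containing it.

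This assignment is locally constant on $Y$.

Some pair of states with different symbols lies in one component of $\{\psi\le E+1/k\}$ for every $k$. These components are nested, compact and connected, so their intersection is a connected subset of $Y$. The two states therefore lie in one component of $O$. A crossing inside that component contradicts (2). □

## 4. Evaluation for standard constellations

In this section $m=1$ and $t_j=x_j$, so the channel only adds noise.

### 4.1. PSK and 4-QAM

**Theorem 4.1.** *For $N$-PSK with $N\ge2$,*
$$E=S_-=S_+=\frac{E_B}{\pi^2}\sum_{j=1}^\infty\frac1{(j-1/N)^2}.$$
*For 4-QAM ($N=4$), this equals $(1-8\mathcal G/\pi^2)E_B$, where $\mathcal G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$.*

**Proof.** We construct $\psi$ explicitly. Put $\omega=e^{2\pi i/N}$ and $x_k=e^{(2k+1)\pi i/N}$. Then $E_B=\sin^2(\pi/N)$, and the Voronoi edges are the rays through the points $\omega^k$.

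*Step 1: a conformal map.* Consider the step function on the unit circle that equals $x_k$ between $\omega^k$ and $\omega^{k+1}$. With $\kappa=(N/\pi)\sin(\pi/N)$, its $n$th Fourier coefficient is $\kappa/n$ if $n\equiv1\pmod N$, and zero otherwise. Its Poisson integral is therefore $W=A-\overline B$, where
$$A(\zeta)=\kappa\sum_{j\ge0}\frac{\zeta^{jN+1}}{jN+1}=-\frac\kappa N\sum_{k=0}^{N-1}\omega^k\log(1-\omega^{-k}\zeta),\qquad B(\zeta)=\kappa\sum_{j\ge1}\frac{\zeta^{jN-1}}{jN-1}.$$
In the open disc, $|W|<1$.

The derivative $A'=\kappa/(1-\zeta^N)$ has real part at least $\kappa/2$. Integrating along segments shows that $A$ is injective on the closed disc with the points $\omega^k$ removed. It tends to infinity at these points and maps the radii ending there onto the Voronoi edges.

Let $V$ be the image of the open disc. It contains the edges and, by the logarithmic formula, lies within a bounded distance of them. Its boundary consists of $N$ analytic curves $\Gamma_k$. By injectivity and $A'(0)>0$, the curve $\Gamma_k$ lies in the open cell of $x_k$. On $\Gamma_k$, the identity $W=x_k$ reads
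$$B=\overline{z-x_k}=\partial\varphi/\partial z,\qquad z=A(\zeta). \tag{6}$$

*Step 2: the envelope.* Define
$$h(\zeta)=E_0+2\operatorname{Re}\int_0^\zeta BA',\qquad \tilde\psi=h\circ A^{-1}\text{ on }V,\qquad \tilde\psi=\varphi\text{ off }V .$$
On $V$ we have $\partial\tilde\psi/\partial z=B$. By (6), $h\circ A^{-1}-\varphi$ has zero gradient on each $\Gamma_k$, so it is constant there. By rotational symmetry the constants agree, and we choose $E_0$ to make them zero. Then $\tilde\psi$ is $C^1$ with Laplacian 0 or 4, so it is subharmonic.

In the part of $V$ inside the cell of $x_k$, the gradient of $\varphi-\tilde\psi$ is $2(W-x_k)$. Its component in the direction $x_k$ lies in $[-4,0)$. A ray in that direction, starting in the closed cell, stays in the cell and leaves $V$ within a bounded distance. Integrating along such rays shows that $\varphi-\tilde\psi$ is positive and bounded on $V$.

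Hence $\tilde\psi\le\psi$. Conversely, $\psi-\tilde\psi$ is bounded and subharmonic on $V$ and vanishes off $V$, so it is nonpositive. Thus $\psi=\tilde\psi$, and $U=V$ is connected.

*Step 3: the pass height.* The function $h$ increases along the radius to $\omega^k$. So $\psi\ge E_0$ on all edges, and $E\ge E_0$. Along the radius to $x_k$,
$$\frac{d}{dr}h(rx_k)=-\frac{2\kappa^2}{1+r^N}\int_0^r\frac{s^{N-2}}{1+s^N}\,ds<0 .$$
The image of this radius is a segment from 0 to a point of $\Gamma_k$ where $\varphi=\psi<E_0$. On the segment from that point to $x_k$ we have $\psi\le\varphi<E_0$. Two such paths form a crossing, so $E=E_0=h(0)$.

We have $0\le h\le(1+|A|)^2$, and $A$ has only logarithmic singularities. By dominated convergence, $h(0)$ is the mean of the boundary values of $h$. By (6) these values are $|B|^2$. Parseval's identity gives
$$E=\kappa^2\sum_{j\ge1}(jN-1)^{-2},$$
which is the stated value. For $N=4$, use $\sum_{j\ge1}(4j-1)^{-2}=\pi^2/16-\mathcal G/2$.

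*Step 4: symbol errors.* On $\Gamma_k$, the function $\psi=\varphi$ takes a value below $E$ and tends to infinity. So it takes every value above $E$. Nearby points of $U$ show that the infimum in (5) equals $E$, and Theorem 3.3 gives $S_-=S_+=E$. □

**Remark 2.** On this channel the identity map $F(z)=z$ already attains the Bayesian symbol error exponent. For 4-QAM, a holomorphic network trained to convergence therefore makes decisions that are asymptotically 5.89 dB worse than those made with no network at all.

### 4.2. Large square QAM

For a large grid, the envelope is very small in the interior. We estimate it with a family of barriers.

For $\theta>0$ put $\ell(s)=(3\sqrt\pi\,\theta s)^{2/3}$ and $\lambda=e^{-\ell}$. Let $D(z)$ be the squared distance from $z$ to the lattice $\mathbf Z+i\mathbf Z$.

**Lemma 4.1.** *Let $\theta\ne1$. On some right half-plane there is a function $w$ that is subharmonic if $\theta>1$, is superharmonic off the lattice if $\theta<1$, and satisfies*
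$$w(z)=\lambda(s)\left(1+\frac{\theta\log D(z)}{\ell(s)}+o(1)\right) \tag{7}$$
*uniformly as $s\to\infty$. Here $s$ is the real part of a lattice point nearest to $z$.*

**Proof.** Fix a radius $r>1$. Let $J(z)=\log(|z|/r)+\frac12(1-|z|^2/r^2)$ for $|z|<r$, and $J=0$ otherwise. Then $\Delta J=2\pi\delta_0-2r^{-2}\mathbf 1_{|z|<r}$. Summing over lattice points $n$, put
$$w(z)=\lambda(\operatorname{Re}z)+2\theta\sum_n\frac{\lambda(\operatorname{Re}n)}{\ell(\operatorname{Re}n)}J(z-n).$$
Over bounded distances, $\lambda$ and $\ell$ change by factors $1+o(1)$. The nearest lattice point supplies the logarithm in (7), and the remainder of the sum is $O(\lambda/\ell)$.

Since $\ell'^2=4\pi\theta^2/\ell$ and $\ell''=o(1/\ell)$, we have $\lambda''\sim4\pi\theta^2\lambda/\ell$. Every disc of radius $r$ contains $\pi r^2+O(r)$ lattice points. Off the lattice, therefore,
$$\Delta w=\frac{4\pi\theta\lambda(s)}{\ell(s)}\bigl(\theta-1+O(1/r)+o(1)\bigr).$$
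For large $r$, and then large $s$, this has the sign of $\theta-1$. The point masses of $\Delta w$ are positive. □

**Theorem 4.2.** *For square $N$-QAM, each of $E$, $S_-$ and $S_+$ equals*
$$E_B\exp\left\{-(1+o(1))\left(\frac{9\pi N}4\right)^{1/3}\right\}\qquad\text{as }N\to\infty .$$

**Proof.** Take $X=\{1,\dots,K\}+i\{1,\dots,K\}$, so that $N=K^2$ and $E_B=1/4$. Put $L=(9\pi N/4)^{1/3}$, so that $\ell(K/2)=\theta^{2/3}L$. Define the depth of a state $n$ by
$$s(n)=\min(\operatorname{Re}n,\ \operatorname{Im}n,\ K+1-\operatorname{Re}n,\ K+1-\operatorname{Im}n).$$
Below, $s_0$ is a large integer. It and all constants depend on $\theta$ but not on $K$.

*Step 1: lower bound.* Let $\theta>1$. If $w(z)>0$, then (7) gives $D(z)\ge e^{-(1+o(1))\ell(s)/\theta}$. For large $s$ this exceeds $2\lambda(s)\ge w(z)$. Hence $w\le D\le\frac12$ on $\operatorname{Re}z\ge s_0$.

Consider the function equal to $\max(w,\,s_0+1-\operatorname{Re}z)$ on that half-plane and to $s_0+1-\operatorname{Re}z$ elsewhere. It is affine near the dividing line, so it is subharmonic on $\mathbf C$. It is at most the squared distance to $X+s_0+1$, because this set consists of lattice points with real part at least $s_0+2$. Therefore
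$$\psi(z)\ge w(z+s_0+1)\qquad(\operatorname{Re}z\ge0). \tag{8}$$
By (7), (8) and the symmetries of $X$, we have $\psi\ge\frac12\lambda(K/2+s_0+2)$ on the circle of radius $1/4$ about every state. Every crossing meets such a circle, so $E\ge e^{-(\theta^{2/3}+o(1))L}$.

*Step 2: upper bound.* Let $\theta<1$ and $c=(1-\theta)/2$. By (7), $w(z)\ge c\lambda(s)$ whenever $s\ge s_0$ and $D(z)\ge\lambda(s)$.

Let $Q$ be the union of the unit squares centred at the states of depth at least $s_0$. From the square about $n$, remove the disc $|z-n|^2<\lambda(s(n))$. Let $\tilde w$ be the sum of the four rotations of $w$ through right angles about the centre of $X$.

On the perforated set, $\tilde w$ is superharmonic and its four terms are positive. On the perforated square about $n$,
$$c\lambda(s(n))\le\tilde w\le8\lambda(s(n)).$$
On the small circles $\psi\le\lambda(s(n))$. On $\partial Q$ we have $\psi\le\frac12$ and $\tilde w\ge c\lambda(s_0)$. The maximum principle gives $\psi\le C\tilde w$ on the perforated set. Using $\psi\le\varphi$ inside the discs, we obtain, for $s(n)\ge s_0$,
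$$\psi\le C\lambda(s(n))\quad\text{on the unit square about }n. \tag{9}$$
The segment between two adjacent central states now gives $E\le e^{-(\theta^{2/3}+o(1))L}$. Letting $\theta\to1$ in both steps yields $E=e^{-(1+o(1))L}$.

*Step 3: symbol errors.* Fix $0<\varepsilon<\frac12$. Choose a state with $s(n)=\operatorname{Re}n=\lfloor(1-\varepsilon)^{3/2}K/2\rfloor$, so that $\ell(s(n))\sim\theta^{2/3}(1-\varepsilon)L$. Choose $z$ with $|z-n|^2=e^{-(1-2\varepsilon)L}$.

With $\theta<1$ close to 1, (9) gives $\psi(z)<\varphi(z)$ for large $K$. With $\theta>1$ close to 1, the bracket in (7) at $z+s_0+1$ tends to $1-\theta^{1/3}(1-2\varepsilon)/(1-\varepsilon)>0$. Then (8) gives, for large $K$,
$$\psi(z)\ge e^{-(\theta^{2/3}(1-\varepsilon)+o(1))L}>E .$$
By Lemma 2.4, $U$ is connected. Theorem 3.3 therefore gives $E\le S_-\le S_+\le e^{-(1-2\varepsilon)L}$. Since $\varepsilon$ is arbitrary, the theorem follows. □

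## 5. Conclusions

In this paper, we have shown that requiring an equalizer to be holomorphic replaces the squared distance to the channel states by its psh envelope in the formula for the MSE exponent. For I-ELM and C-ELM with entire activations this costs at least 3.01 dB on every channel with finitely many states. Neither further hidden nodes nor multiplicative nodes recover the loss. It is exactly computable for PSK and unbounded for QAM, and in both cases it carries over to the symbol error rate.

The limits are taken in a fixed order: training data and network size first, then SNR, and finally constellation size. The lower bounds on the MSE also hold for every finite holomorphic network. The symbol error exponents in Section 4 are those of the converged network.
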